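# A Selection Theorem for Sampled Gradients with Optimal Sample Size Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract** The stationarity test of gradient sampling methods is analyzed. The test draws gradients of a locally Lipschitz function on $\mathbb R^n$ independently from a small region, and it succeeds if their convex hull contains the origin. In a ball centered at a minimizer, it can require exponentially many samples. It is proved that, near any local minimizer that is an isolated stationary point, every sufficiently small ball can be placed so that $O(n\log n)$ samples succeed with high probability and $n+1$ samples succeed with probability at least $(4e)^{-(n+1)}$. Under a radial growth condition, which holds at the unique minimizer of a convex function, similar bounds hold for an ellipsoid centered at the minimizer itself. The bounds do not depend on the function, and they are optimal up to the constant factor and the base of the exponential. The regions are shown to exist, but no efficient method for finding them is given. As a special case, the constant in Bárány's first selection lemma is shown to be $e^{-\Theta(n)}$, whereas Gromov's lower bound is of order $1/(n+1)!$.

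**Keywords** nonsmooth optimization, gradient sampling, stationarity certificates, random convex hulls, first selection lemma

**Mathematics Subject Classification** 49J52 · 52A22 · 52A35 · 60D05 · 90C26

## 1 Introduction

We determine how many randomly sampled gradients are needed to certify stationarity when the sampling region is well placed. The objective is locally Lipschitz and may be nonsmooth and nonconvex. A single gradient of such a function need not be small anywhere near a minimizer. Gradient sampling (GS) methods [6, 9, 19] therefore draw several gradients from a small ball and ask whether their convex hull contains, or nearly contains, the origin. By Carathéodory's theorem, $n+1$ samples approximate such a certificate with positive probability. This suffices for convergence with probability one, but it gives no lower bound on that probability and no guidance on the sample size.

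Our question comes from the experiments of Curtis and Que [9]. To compare their BFGS-GS method with other solvers, they grade each final iterate by drawing $10^3$ fresh gradients about it and computing the distance from the origin to their convex hull. On their problem 10, which has 50 variables, the grade lies between $2.1$ and $2.5$ for all five solvers [9, Table 4.4]. A value of this size need not be the fault of a solver. We show that, for the first-order model of that problem, the test needs exponentially many samples at the exact minimizer. It is then natural to ask whether some functions defeat the test wherever it is applied.

We prove that this cannot happen near a local minimizer that is an isolated stationary point. For every small radius there is a nearby center at which $33n\log(2n/\delta)$ samples contain the origin in their convex hull with probability at least $1-\delta$. At the same center, $n+1$ samples succeed with probability at least $(4e)^{-(n+1)}$. For a convex function with a unique minimizer, one may instead keep the center at the minimizer and sample from a ball stretched in one direction, with slightly worse constants. No Lipschitz constant, growth modulus, or number of smooth pieces enters these bounds. Up to constants, the worst case is a maximum of $n+1$ linear functions.

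Earlier quantitative guarantees are of a different kind. Zhang et al. [25] and Davis et al. [10] obtain approximate certificates by placing each sample adaptively, at a cost that grows as the tolerance decreases. For independent samples, the closest result is that of Hayakawa, Lyons, and Oberhauser [17]. If every closed halfspace containing a point has probability at least $\alpha$, so that the point has *depth* at least $\alpha$, then $(3n+1)/\alpha$ samples cover it with probability at least $1/2$. Every distribution has a point of depth at least $1/(n+1)$, and Greenberg's theorem on supermajority voting [14] is a nonlinear analogue of this fact. This route leads to $O(n^2)$ samples, and depth alone gives nothing better. Indeed, mix a standard Gaussian, with weight $2/n$, and a nonzero atom. The origin has depth $1/n$, but covering it takes at least $n$ Gaussian samples.

For a quadratic objective and an arbitrary sampling distribution, our question is a classical one in discrete geometry. Bárány's first selection lemma [3] says that, for every distribution on $\mathbb R^n$, some point lies in the convex hull of $n+1$ independent samples with probability at least $c_n>0$. The best constant satisfies

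$$
\frac{2n}{(n+1)\,(n+1)!}\ \le\ c_n\ \le\ \kappa_n:=\frac{(n+1)!}{(n+1)^{n+1}}. \tag{1.1}
$$

The lower bound is due to Gromov [15] and the upper bound to Bukh, Matoušek, and Nivasch [5]. They have the forms $e^{-(1+o(1))n\log n}$ and $e^{-(1+o(1))n}$, and the refinements known to us, such as [22], leave this gap. We obtain $c_n\ge4^{-(n+1)}\kappa_n$, which determines the order of $\log c_n$.

The proof selects the sampling region together with a variable metric in which the normalized gradients are centered and isotropic. The normalization is that of Tyler [24] and Forster [13]. For translates of a single distribution, the resulting center is the median of Hettmansperger and Randles [18]. Cherapanamjeri [7] uses this normalization to compute points of large depth; see also [11] on that problem. Our estimate for large samples adapts Talagrand's argument for embedding subspaces of $L_1$ [23, 8]. Our estimate for $n+1$ samples uses a linear program with exponential costs, a device of Dyer, Frieze, and McDiarmid [12], together with a volume inequality of Ball [2].

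In §2, we describe the test, establish its limitations, and analyze it for centered isotropic distributions. In §3, we state and prove the main theorems. The selection lemma is the subject of §4.

### Notation and definitions

The $i$th element of $x\in\mathbb R^n$ is $x^i$, the vector of ones is $\mathbf 1$, and $t_+:=\max\{t,0\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbb B_\epsilon(x)$ for the closed ball of radius $\epsilon$ about $x$. For $W\succ0$, we set $\|g\|_W:=(g^TWg)^{1/2}$. The Brouwer degree at zero of a map $w$ on a bounded open set $\Omega$ is $\deg(w,\Omega)$.

The Clarke subdifferential of $f$ is $\partial f$, and $\partial_\epsilon f(x):=\operatorname{cl}\operatorname{conv}\partial f(\mathbb B_\epsilon(x))$. A point $x$ is *stationary* if $0\in\partial f(x)$ and *$\epsilon$-stationary* if $0\in\partial_\epsilon f(x)$. The map $\partial f$ is locally bounded and has a closed graph, and $\bigcap_{\epsilon>0}\partial_\epsilon f(x)=\partial f(x)$.

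A *law* is a Borel probability measure. For independent $g_1,\dots,g_N$ with law $\mu$ on $\mathbb R^n$, we define

$$
\pi_N(\mu):=\mathbb P\big(0\in\operatorname{conv}\{g_1,\dots,g_N\}\big).
$$

This quantity is unchanged if the samples are transformed by a common invertible linear map or multiplied by individual positive scalars.

## 2 Test Description

We work under the following assumption.

**Assumption 2.1** *The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz. The sampling vector $\xi$ has a Lebesgue density and satisfies $\|\xi\|\le\epsilon$.*

By Rademacher's theorem, $\nabla f(x+\xi)$ exists with probability one. We denote its law by $\mu_x$. Since translation is continuous in $L_1$, the map $x\mapsto\mu_x$ is continuous in total variation.

We first state the test and show what cannot be expected of it. The next two subsections analyze it for a special class of laws, and the last describes the normalization that connects general laws to this class.

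### 2.1 Main test

> **Algorithm 1** Sampling Test for Stationarity
>
> 1: Take as input a center $x$ and a sample size $N$.
>
> 2: Draw independent copies $\xi_1,\dots,\xi_N$ of $\xi$ and set $g_i\leftarrow\nabla f(x+\xi_i)$.
>
> 3: Return the distance from the origin to $\operatorname{conv}\{g_1,\dots,g_N\}$.

The output is zero with probability $\pi_N(\mu_x)$, and a zero output proves that $x$ is $\epsilon$-stationary. Our first lemma shows that the minimizer can be a poor center.

**Lemma 2.2** *Let $f(x)=\sum_{i=1}^n\max\{3x^i,-x^i\}$, whose unique minimizer is the origin, and let $\xi$ be uniform on $\mathbb B_\epsilon(0)$. Then $\pi_N(\mu_0)\le Ne^{-n/8}$. Moreover, with probability at least $1-Ne^{-n/32}$, Algorithm 1 at $x=0$ returns at least $\sqrt n/2$.*

*Proof* The elements of $g=\nabla f(\xi)$ are independent and uniform on $\{-1,3\}$. Hoeffding's inequality gives $\mathbb P(\mathbf 1^Tg\le n-t)\le e^{-t^2/(8n)}$. If all samples satisfy $\mathbf 1^Tg>n-t$, then every point of their convex hull has norm greater than $(n-t)/\sqrt n$. Apply a union bound with $t=n$ and with $t=n/2$. □

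Problem 10 of [9] is the chained crescent function II of [16]. Its directional derivative at its minimizer is $\sum_{i=2}^n\max\{3x^i,-x^i\}$, which is the function of Lemma 2.2 in $n-1$ variables.

The next lemma limits what any choice of sampling region can achieve.

**Lemma 2.3** *Let $f(x)=\max\{x^1,\dots,x^n,-\mathbf 1^Tx\}$. For every center $x$ and every sampling vector with a density,*

$$
\pi_{n+1}(\mu_x)\le\kappa_n,\qquad \pi_N(\mu_x)\le\frac{e^{N/n}}{n+1},\qquad\text{and}\qquad \pi_N(\mu_x)\le1-e^{-N/n}.
$$

*Proof* The gradient takes $n+1$ values, with probabilities $p_0,\dots,p_n$. The origin is covered if and only if every value is drawn. Hence $\pi_{n+1}(\mu_x)=(n+1)!\prod_ip_i\le\kappa_n$.

Let $Y$ be the number of values missed by $N$ samples. By convexity,

$$
\mathbb EY=\sum_i(1-p_i)^N\ge(n+1)(1+1/n)^{-N}\ge(n+1)e^{-N/n}.
$$

Since $1-p_i-p_j\le(1-p_i)(1-p_j)$, we have $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\mathbb P(Y=0)\le1/\mathbb EY$, which is the second bound. The third holds because the least likely value is missed with probability at least $(1+1/n)^{-N}$. □

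Thus, for this convex function, a failure probability of $\delta\le1/2$ requires $\Omega(n\log(n/\delta))$ samples. Our goal is to match these limits. We call a law $\mu$ on $\mathbb R^n$ *certifying* if

$$
\pi_N(\mu)\ge1-2n\,e^{-N/(33n)}\quad\text{for all }N\ge1, \tag{2.1a}
$$

$$
\text{and}\qquad\pi_{n+1}(\mu)\ge4^{-(n+1)}\kappa_n. \tag{2.1b}
$$

Since $\kappa_n\ge e^{-(n+1)}$, the right-hand side of (2.1b) is at least $(4e)^{-(n+1)}$.

### 2.2 Large samples from a balanced law

We call a random vector $u\in\mathbb R^n$ *balanced* if

$$
\|u\|=1,\qquad\mathbb Eu=0,\qquad\text{and}\qquad\mathbb E\,uu^T=I/n. \tag{2.2}
$$

**Lemma 2.4** *If $u$ is balanced and $h\ne0$, then*

$$
\mathbb E(u^Th)_+=\tfrac12\,\mathbb E|u^Th|\ge\frac{\|h\|}{2n}\qquad\text{and}\qquad\mathbb P(u^Th>0)\ge\frac1{2n}.
$$

*Proof* The equality follows from $\mathbb Eu=0$. Since $|u^Th|\le\|h\|$, we have $\|h\|^2/n=\mathbb E(u^Th)^2\le\|h\|\,\mathbb E|u^Th|$ and $\mathbb E(u^Th)_+\le\|h\|\,\mathbb P(u^Th>0)$. □

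This depth bound would only yield a quadratic sample size. The next lemma uses the full strength of (2.2).

**Lemma 2.5** *If $u_1,\dots,u_N$ are independent copies of a balanced vector $u$, then*

$$
\mathbb P\big(0\notin\operatorname{int}\operatorname{conv}\{u_1,\dots,u_N\}\big)\le2n\,e^{-N/(33n)}.
$$

*Proof* Let $K:=\{h:n\,\mathbb E|u^Th|=1\}$. By Lemma 2.4, each $h\in K$ satisfies $\|h\|\le1$ and $\mathbb E(u^Th)_+=1/(2n)$. Define

$$
Z:=\sup_{h\in K}\sum_{i=1}^N\big(\mathbb E(u^Th)_+-(u_i^Th)_+\big).
$$

If the origin is not interior to the convex hull, then some $h\in K$ has $u_i^Th\le0$ for all $i$, and so $Z=N/(2n)$. We bound $\mathbb Ee^{sZ/2}$ for $s>0$ in three steps.

*Step 1: symmetrization.* Let $u_i'$ be further independent copies of $u$, and let $\rho_i$ be independent uniform signs. Jensen's inequality, the exchangeability of $u_i$ and $u_i'$, and the Cauchy–Schwarz inequality give

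$$
\mathbb Ee^{sZ/2}\le\mathbb E\sup_{h\in K}\exp\Big(\frac s2\sum_i\rho_i\big((h^Tu_i')_+-(h^Tu_i)_+\big)\Big)\le\mathbb E\sup_{h\in K}\exp\Big(s\sum_i\rho_i(u_i^Th)_+\Big).
$$

*Step 2: contraction.* We remove the positive parts by a case of the contraction principle [20]. For bounded functions $A$ and $t$ on $K$ and any $h,h'\in K$,

$$
e^{A(h)+t(h)_+}+e^{A(h')-t(h')_+}\le\sup_Ke^{A+t}+\sup_Ke^{A-t}.
$$

If $t(h)\ge0$, this holds term by term. Otherwise the left-hand side is at most $2\sup_Ke^A$, and the inequality follows from $e^t+e^{-t}\ge2$. Applying it to one sign at a time, with all other variables fixed, yields

$$
\mathbb Ee^{sZ/2}\le\mathbb E\sup_{h\in K}e^{s\,y^Th},\qquad\text{where }y:=\sum_i\rho_iu_i. \tag{2.3}
$$

*Step 3: removing the supremum.* Let $\mathbb E_u$ denote expectation over a copy $u$ that is independent of $y$. For $h\in K$, the function $n|u^Th|$ is a probability density with respect to the law of $u$, and it is at most $n$. By (2.2),

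$$
y^Th=n\,\mathbb E_u\big[(u^Th)(u^Ty)\big]\le\mathbb E_u\big[n|u^Th|\,|u^Ty|\big].
$$

Jensen's inequality for this density gives

$$
e^{s\,y^Th}\le\mathbb E_u\big[n|u^Th|\,e^{s|u^Ty|}\big]\le2n\,\mathbb E_u\cosh(s\,u^Ty),
$$

and the last expression does not involve $h$. Next, $\cosh(st)\le1+t^2(\cosh s-1)$ for $|t|\le1$. Hence, for each fixed unit vector $v$,

$$
\mathbb E\cosh(s\,v^Ty)=\big(\mathbb E\cosh(s\,v^Tu_1)\big)^N\le\Big(1+\frac{\cosh s-1}n\Big)^N.
$$

Combining these bounds with (2.3) and Markov's inequality, we obtain

$$
\mathbb P\Big(Z\ge\frac N{2n}\Big)\le2n\exp\Big(\frac Nn\Big(\cosh s-1-\frac s4\Big)\Big).
$$

For $s=1/4$, we have $\cosh s-1-s/4<-0.031<-1/33$. □

### 2.3 Minimal samples from a balanced law

We use the following inequality, proved by Ball [2] for discrete laws and by Lutwak, Yang, and Zhang [21] in general. If $a$ is a random unit vector in $\mathbb R^d$ with $\mathbb E\,aa^T=I/d$, then the unit ball of the norm $h\mapsto d\,\mathbb E|a^Th|$ has volume at most $2^d/d!$. (The statement in [21] is for even laws, but symmetrizing $a$ does not change the norm.) Equivalently,

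$$
\int_{\mathbb R^d}\exp\big(-t\,\mathbb E|a^Th|\big)\,dh\le\Big(\frac{2d}t\Big)^d\qquad\text{for all }t>0. \tag{2.4}
$$

The idea of the next proof is that nondegenerate simplices containing the origin are the feasible bases of a linear program. Under random costs, some basis must be optimal, but no single basis is likely to be. There must therefore be many of them.

**Lemma 2.6** *The law $\mu$ of a balanced vector satisfies (2.1b).*

*Proof* Let $u$ have law $\mu$, set $d:=n+1$, and define

$$
a:=\frac1{\sqrt d}\begin{bmatrix}\sqrt n\,u\\1\end{bmatrix}\qquad\text{and}\qquad b:=\mathbb Ea=\frac1{\sqrt d}\begin{bmatrix}0\\1\end{bmatrix}.
$$

Then $\|a\|=1$ and $\mathbb E\,aa^T=I/d$. Draw independent copies $(u_j,a_j)$ for $j=1,\dots,M$. The equation $\sum_jy_ja_j=b$ is equivalent to $\sum_jy_ju_j=0$ and $\sum_jy_j=1$.

Fix $\theta\in(0,1/2)$. Let $\mathcal E_M$ be the event that $0\in\operatorname{int}\operatorname{conv}\{u_1,\dots,u_M\}$ and

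$$
\sum_{j=1}^M(a_j^Th)_+\ge\theta M\,\mathbb E|a^Th|\qquad\text{for all $h$ with }b^Th\ge0. \tag{2.5}
$$

We claim that $\mathbb P(\mathcal E_M)\to1$ as $M\to\infty$. For a unit vector $h$ with $b^Th\ge0$,

$$
\mathbb E(a^Th)_+=\tfrac12\big(\mathbb E|a^Th|+b^Th\big)\ge\tfrac12\,\mathbb E|a^Th|\ge\frac1{2d}.
$$

The functions $h\mapsto M^{-1}\sum_j(a_j^Th)_+$ are 1-Lipschitz. By the strong law of large numbers, they therefore converge to $\mathbb E(a^Th)_+$ uniformly on the unit sphere with probability one. Together with homogeneity and Lemma 2.5, this proves the claim.

Fix an outcome in $\mathcal E_M$. For a set $J\subseteq\{1,\dots,M\}$ with $|J|=d$, let $A_J$ be the matrix with columns $a_j$, $j\in J$. Call $J$ *feasible* if $A_J$ is invertible and $A_J^{-1}b\ge0$. Draw independent standard exponential costs $c_1,\dots,c_M$, and consider

$$
\min_{y\ge0}\ c^Ty\qquad\text{s.t.}\qquad\sum_{j=1}^My_ja_j=b.
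$$

This linear program is feasible and bounded, and its constraint matrix has full row rank. It therefore has an optimal basis, that is, a feasible $J$ for which $h:=A_J^{-T}c_J$ satisfies

$$
a_j^Th\le c_j\qquad\text{for all }j\notin J. \tag{2.6}
$$

Now fix a feasible $J$. Given $c_J$, condition (2.6) has probability $\prod_{j\notin J}e^{-(a_j^Th)_+}$. Integrating over $c_J$ and substituting $c_J=A_J^Th$, we find that (2.6) has probability

$$
|\det A_J|\int_{\{h\,:\,A_J^Th\ge0\}}\exp\Big(-\sum_{j=1}^M(a_j^Th)_+\Big)\,dh. \tag{2.7}
$$

The columns of $A_J$ are unit vectors, so $|\det A_J|\le1$. On the domain of integration, feasibility gives $b^Th=(A_J^{-1}b)^TA_J^Th\ge0$, so (2.5) applies. By (2.4), the probability (2.7) is at most $(2d/(\theta M))^d$.

Some feasible $J$ always satisfies (2.6). Hence, on $\mathcal E_M$, there are at least $(\theta M/(2d))^d$ feasible sets. Each of them satisfies $0\in\operatorname{conv}\{u_j\}_{j\in J}$. Taking expectations over the $u_j$ gives

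$$
\frac{M^d}{d!}\,\pi_d(\mu)\ \ge\ \binom Md\pi_d(\mu)\ \ge\ \mathbb P(\mathcal E_M)\Big(\frac{\theta M}{2d}\Big)^d.
$$

Letting $M\to\infty$ and then $\theta\to1/2$, we obtain $\pi_d(\mu)\ge d!/(4d)^d$. □

### 2.4 Variable metric normalization

The isotropy condition in (2.2) can be arranged by a change of metric once the law has been smoothed. For $\eta>0$, let $\lambda_\eta$ be the uniform law on $\mathbb B_\eta(0)$. Let $\mathcal P_\eta$ be the set of convolutions $\nu*\lambda_\eta$, where $\nu$ is a law on $\mathbb B_1(0)$, equipped with the topology of weak convergence. The following lemma is essentially Tyler's [24]. We include a proof because continuity in the law is needed later.

**Lemma 2.7** *There is a continuous map $\mu\mapsto W(\mu)\succ0$ on $\mathcal P_\eta$ such that, if $g$ has law $\mu$ and $W=W(\mu)$, then $u:=W^{1/2}g/\|g\|_W$ satisfies $\mathbb E\,uu^T=I/n$. The vector*

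$$
m(\mu):=\mathbb E\big[\,g/\|g\|_{W(\mu)}\big]
$$

*is also continuous in $\mu$.*

*Proof* Put $\hat g:=g/\|g\|$, and minimize $\Psi(\mu,W):=\mathbb E\log(\hat g^TW\hat g)$ over $W\succ0$ with $\det W=1$.

The laws in $\mathcal P_\eta$ have uniformly bounded supports and densities. Hence $\mathbb E\log(q^T\hat g)^2\ge-C$ for all unit vectors $q$, where $C$ depends only on $n$ and $\eta$. Taking $q$ to be a leading eigenvector of $W$ gives $\Psi(\mu,W)\ge\log\|W\|-C$. Since $\Psi(\mu,I)=0$, the minimization may be restricted to the compact set $\{W\succ0:\det W=1,\ \|W\|\le e^C\}$. The law of $\hat g$ is weakly continuous in $\mu$, so $\Psi$ is jointly continuous and a minimizer exists.

Suppose that $W_0\ne W_1$ are minimizers. Write $W_0=R^TR$ and $W_1=R^T\Lambda R$ with $\Lambda$ diagonal. Then $\det\Lambda=1$, and $\Lambda$ is not a multiple of $I$. The inequality $(y^T\Lambda^{1/2}y)^2\le(y^Ty)(y^T\Lambda y)$ is strict unless $y$ lies in an eigenspace of $\Lambda$. It is therefore strict with probability one for $y=R\hat g$. This gives

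$$
2\Psi(\mu,R^T\Lambda^{1/2}R)<\Psi(\mu,W_0)+\Psi(\mu,W_1),
$$

a contradiction. Thus the minimizer $W(\mu)$ is unique. By compactness it is continuous in $\mu$, and so is $m(\mu)=\mathbb E[\hat g/\|\hat g\|_{W(\mu)}]$.

Finally, let $B$ be symmetric with trace zero. Differentiating $\Psi(\mu,W^{1/2}e^{tB}W^{1/2})$ at $t=0$ gives $\mathbb E\,u^TBu=0$. Hence $\mathbb E\,uu^T$ is a multiple of $I$, and its trace is one. □

The results of this section combine as follows.

**Lemma 2.8** *If $\mu\in\mathcal P_\eta$ and $m(\mu)=0$, then $\mu$ is certifying, and $\mu\{g:g^Tw<0\}\ge1/(2n)$ for every $w\ne0$.*

*Proof* The vector $u$ of Lemma 2.7 has mean $W^{1/2}m(\mu)=0$, so it is balanced. Its law has the same values of $\pi_N$ as $\mu$, and $g^Tw$ has the same sign as $u^TW^{-1/2}w$. Apply Lemmas 2.4, 2.5, and 2.6. □

## 3 Sample Size Analysis

We prove two theorems in this section. In the first, the sampling distribution is prescribed and its center is selected.

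**Theorem 3.1** *Suppose that Assumption 2.1 holds.*

*(a) If $f$ is convex with a nonempty bounded set of minimizers, then $\mu_x$ satisfies (2.1) for some $x\in\mathbb R^n$.*

*(b) Let $x_*$ be a local minimizer of $f$ that is an isolated stationary point, and let $r>0$. There is $\bar\epsilon>0$, independent of the law of $\xi$, such that if $\epsilon\le\bar\epsilon$, then $\mu_x$ satisfies (2.1) for some $x\in\mathbb B_r(x_*)$.*

Part (b) applies to every strict local minimizer of a locally Lipschitz semialgebraic function, since such a function has finitely many stationary values [4]. The isolation hypothesis cannot simply be dropped. For $f(x)=|x^2|\exp(x^1)$ on $\mathbb R^2$, almost every gradient has a positive first element, so $\pi_N(\mu_x)=0$ for all $x$ and $N$.

In the second theorem, the center is the minimizer and the shape of the region is selected.

**Theorem 3.2** *Let $f$ be locally Lipschitz, and suppose that*

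$$
g^T(x-x_*)>0\qquad\text{for all }x\in\mathbb B_\epsilon(x_*)\setminus\{x_*\}\text{ and }g\in\partial f(x). \tag{3.1}
$$

*Then there is a matrix $S=\sigma I+vv^T$, with $\sigma>0$ and $\|S\|\le\epsilon$, such that if $\xi$ is uniform on the ellipsoid $S\,\mathbb B_1(0)$, then*

$$
\pi_N(\mu_{x_*})\ge1-2n\,e^{-N/(67n)}\ \text{ for all }N\ge1\qquad\text{and}\qquad\pi_{n+1}(\mu_{x_*})\ge8^{-(n+1)}\kappa_n.
$$

Condition (3.1) holds for every $\epsilon$ if $f$ is convex with unique minimizer $x_*$. It holds for small $\epsilon$ at a sharp local minimizer of a semismooth function, because there $g^T(x-x_*)=f(x)-f(x_*)+o(\|x-x_*\|)$.

The function of Lemma 2.3 satisfies the hypotheses of both theorems. Hence, in both, the sample size $O(n\log(n/\delta))$ for a failure probability $\delta\le1/2$ is optimal up to a constant factor, and the success probability for $n+1$ samples is optimal up to the base of the exponential.

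Both theorems follow from the next result, which makes no reference to gradients.

**Theorem 3.3** *Let $\Omega\subset\mathbb R^n$ be bounded and open. Let $z\mapsto\nu_z$ be a weakly continuous family of laws on $\mathbb R^n$, indexed by $z\in\operatorname{cl}\Omega$. Suppose that a continuous map $w:\operatorname{cl}\Omega\to\mathbb R^n$ satisfies*

$$
\nu_z\{g:g^Tw(z)\le0\}<\frac1{2n}\qquad\text{for all }z\in\partial\Omega, \tag{3.2}
$$

*and that $\deg(w,\Omega)\ne0$. Then $\nu_z$ is certifying for some $z\in\operatorname{cl}\Omega$.*

*Proof* By (3.2), $w$ does not vanish on $\partial\Omega$. Replacing $g$ by $g/(1+\|g\|)$ and $w$ by $w/(1+\|w\|)$ affects neither the hypotheses nor the conclusion. We may thus assume that both lie in $\mathbb B_1(0)$. With $\delta_w$ denoting a point mass, define

$$
\nu^\eta_{z,s}:=\big((1-s)\nu_z+s\,\delta_{w(z)}\big)*\lambda_\eta\in\mathcal P_\eta\qquad\text{for }s\in[0,1].
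$$

We claim that, for all sufficiently small $\eta$,

$$
\nu^\eta_{z,s}\{g:g^Tw(z)\le0\}<\frac1{2n}\qquad\text{for all }(z,s)\in\partial\Omega\times[0,1]. \tag{3.3}
$$

Otherwise there are violations $(\eta_k,z_k,s_k)$ converging to some $(0,z,s)$ with $z\in\partial\Omega$. The corresponding laws of $g^Tw(z_k)$ converge weakly. Since $(-\infty,0]$ is closed and $w(z)\ne0$, the portmanteau theorem gives $(1-s)\,\nu_z\{g:g^Tw(z)\le0\}\ge1/(2n)$. This contradicts (3.2).

Fix $\eta<\min_{\partial\Omega}\|w\|$ for which (3.3) holds, and set $F_s(z):=m(\nu^\eta_{z,s})$. This map is continuous in $(z,s)$ by Lemma 2.7. By Lemma 2.8 and (3.3), it has no zero with $z\in\partial\Omega$. The law $\nu^\eta_{z,1}$ is uniform on $\mathbb B_\eta(w(z))$, so $F_1(z)^Tw(z)>0$ on $\partial\Omega$. Homotopy invariance now gives

$$
\deg(F_0,\Omega)=\deg(F_1,\Omega)=\deg(w,\Omega)\ne0.
$$

Thus $F_0$ has a zero $z_\eta\in\Omega$, and $\nu^\eta_{z_\eta,0}$ is certifying by Lemma 2.8.

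Take a sequence $\eta\to0$ along which $z_\eta$ converges to some $z\in\operatorname{cl}\Omega$. The laws $\nu^\eta_{z_\eta,0}$ converge weakly to $\nu_z$, and their $N$-fold products converge as well. The set of $N$-tuples whose convex hull contains the origin is closed. Hence

$$
\pi_N(\nu_z)\ge\limsup\pi_N(\nu^\eta_{z_\eta,0})\qquad\text{for every }N,
$$

and $\nu_z$ is certifying. □

For nonconvex functions, we obtain the map $w$ from a theorem of Amann [1], which in $\mathbb R^n$ reads as follows. Let $\phi$ be continuously differentiable on an open set $U$, and let $V:=\{x\in U:\phi(x)<\beta\}$ be bounded with $\operatorname{cl}V\subset U$. Suppose that $\{\phi\le\alpha\}\subseteq B\subseteq V$ for some $\alpha<\beta$ and some closed ball $B$, and that $\nabla\phi\ne0$ on $\{\alpha\le\phi\le\beta\}$. Then $\deg(\nabla\phi,V)=1$.

**Lemma 3.4** *Let $x_*$ be as in Theorem 3.1(b), and let $U$ be a sufficiently small open ball about $x_*$. There are $\bar\epsilon>0$ and a continuous map $w$ such that $\deg(w,U)=1$ and $g^Tw(x)>0$ for all $x\in\partial U$ and $g\in\partial_{\bar\epsilon}f(x)$.*

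*Proof* Assume that $f(x_*)=0$, and let $r$ be the radius of $U$. For small $r$, the point $x_*$ is the only stationary point in $\operatorname{cl}U$. Since local minimizers are stationary, $f$ is then positive on $\operatorname{cl}U\setminus\{x_*\}$. Choose, in this order,

- $\beta:=\frac12\min_{\partial U}f$;
- $r_1\in(0,r)$ such that $f<\beta/2$ on $\mathbb B_{r_1}(x_*)$;
- $\alpha:=\frac12\min\{f(x):r_1\le\|x-x_*\|\le r\}$, so that $0<\alpha<\beta/4$;
- $r_2\in(0,r_1)$ such that $f<\alpha/2$ on $\mathbb B_{r_2}(x_*)$.

Let $\phi(x)$ be the average of $f$ over $\mathbb B_{\bar\epsilon}(x)$. This function is continuously differentiable, with $\nabla\phi(x)\in\partial_{\bar\epsilon}f(x)$. Take $\bar\epsilon$ so small that $|\phi-f|<\alpha/2$ on $\operatorname{cl}U$ and no point with $r_2\le\|x-x_*\|\le r$ is $2\bar\epsilon$-stationary. The latter is possible because a limit of $\epsilon_k$-stationary points with $\epsilon_k\to0$ is stationary.

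With these choices, $\phi>\beta$ on $\partial U$, and

$$
\{x\in U:\phi(x)\le\alpha\}\subseteq\mathbb B_{r_1}(x_*)\subseteq\{x\in U:\phi(x)<\beta\}.
$$

Any $x\in\operatorname{cl}U$ with $\phi(x)\ge\alpha$ lies outside $\mathbb B_{r_2}(x_*)$, so $\nabla\phi(x)\ne0$. Amann's theorem and excision give $\deg(\nabla\phi,U)=1$.

Cover $\partial U$ by finitely many open balls of radius $\bar\epsilon$ with centers $x_j\in\partial U$. By separation, there are vectors $w_j$ with $g^Tw_j>0$ for all $g\in\partial_{2\bar\epsilon}f(x_j)$. Set

$$
w(x):=\sum_j\big(\bar\epsilon-\|x-x_j\|\big)_+\,w_j.
$$

Then $g^Tw(x)>0$ for $x\in\partial U$ and $g\in\partial_{\bar\epsilon}f(x)$. In particular, $\nabla\phi^Tw>0$ on $\partial U$, so $\deg(w,U)=1$. □

We can now prove the two main theorems.

*Proof (Theorem 3.1)* In both parts we apply Theorem 3.3 to the family $x\mapsto\mu_x$.

In part (a), $f$ is coercive. Let $\Omega$ be a ball about the origin, and let $w(x)=x$, which has degree one. If the ball is large enough, then for every $x\in\partial\Omega$, convexity gives

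$$
\nabla f(x+\xi)^Tx\ge f(x+\xi)-f(\xi)>0
$$

with probability one. Thus (3.2) holds.

In part (b), let $\Omega\subset\mathbb B_r(x_*)$ be the ball $U$ of Lemma 3.4, with the corresponding $\bar\epsilon$ and $w$. If $\epsilon\le\bar\epsilon$, then $\nabla f(x+\xi)\in\partial_{\bar\epsilon}f(x)$ with probability one, so (3.2) holds again. □

The good center is not an isolated one. For uniform sampling from a ball, the total variation distance between $\mu_x$ and $\mu_{x'}$ is at most $n\|x-x'\|/\epsilon$. Hence $\pi_N$ falls by at most $\delta$ within distance $\delta\epsilon/(nN)$ of that center.

An ellipsoid centered at $x_*$ is symmetric, so it does not single out an outward direction as required by (3.2). In the next proof we therefore analyze only half of the samples.

*Proof (Theorem 3.2)* Let $\zeta$ be uniform on $\mathbb B_1(0)$, let $\chi(t):=1/(1+e^{-t})$, and let $\sigma\in(0,\epsilon/2]$ be chosen below. For $z\in\mathbb B_1(0)$, define

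$$
S_z:=\sigma I+\tfrac\epsilon2\,zz^T,
$$

so that $\|S_z\|\le\epsilon$. *Mark* the sample $x_*+S_z\zeta$ with probability $\chi(z^T\zeta/\sigma)$. Since $\chi(t)+\chi(-t)=1$, a sample is marked with probability exactly $1/2$.

Let $\nu_z$ be the law of $\nabla f(x_*+S_z\zeta)$, conditional on the sample being marked. The conditional densities of $S_z\zeta$ are uniformly bounded, have support in $\mathbb B_\epsilon(0)$, and converge almost everywhere when $z$ converges. Hence $z\mapsto\nu_z$ is continuous in total variation.

We verify (3.2) on the unit sphere with $w(z)=z$. Choose $\tau\in(0,1)$ such that $\mathbb P(|\zeta^1|<\tau)\le1/(8n)$. For $\|z\|=1$ and all small $\sigma$,

$$
\mathbb P\big(z^T\zeta<\tau\ \big|\ \text{marked}\big)\le\frac1{4n}+2\chi(-\tau/\sigma)<\frac1{2n}. \tag{3.4}
$$

If instead $z^T\zeta\ge\tau$, then the sample lies within distance $\sigma$ of $x_*+tz$ for some $t\in[\epsilon\tau/2,\epsilon/2]$. For all small $\sigma$, uniformly in the unit vector $z$, every subgradient $g$ at such a point satisfies $g^Tz>0$. Otherwise, compactness and the closed graph of $\partial f$ would give a unit vector $z$, a number $t$ in that interval, and $g\in\partial f(x_*+tz)$ with $g^Tz\le0$, contrary to (3.1).

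Fix $\sigma$ small enough for this property and for (3.4). Then (3.2) holds, and Theorem 3.3 gives $z$ such that $\nu_z$ is certifying. Set $S:=S_z$.

The number $M$ of marked samples among $N$ is binomial with parameters $N$ and $1/2$. Given the marks, the marked gradients are independent with law $\nu_z$. With $t:=1/(33n)$, (2.1a) gives

$$
1-\pi_N(\mu_{x_*})\le2n\,\mathbb Ee^{-tM}=2n\big(e^{-t/2}\cosh(t/2)\big)^N\le2n\,e^{-N(t/2-t^2/8)}\le2n\,e^{-N/(67n)}.
$$

Finally, $n+1$ samples are all marked with probability $2^{-(n+1)}$, so the second bound follows from (2.1b). □

If an approximate certificate is acceptable, then the dimension of the subdifferential can replace $n$.

**Corollary 3.5** *Under the hypotheses of Theorem 3.2, suppose that $\mathcal V:=\operatorname{span}\partial f(x_*)$ has dimension $k\ge1$. Let*

$$
\omega(\epsilon):=\max\{\operatorname{dist}(g,\mathcal V):g\in\partial_\epsilon f(x_*)\},
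$$

*which tends to zero with $\epsilon$. For some ellipsoid of the form in Theorem 3.2, Algorithm 1 at $x_*$ returns at most $\omega(\epsilon)$ with probability at least $1-2k\,e^{-N/(67k)}$.*

*Proof* In the preceding proof, restrict $z$ to $\mathcal V$ and replace each gradient by its orthogonal projection onto $\mathcal V$. This does not change $g^Tz$, and $1/(2n)\le1/(2k)$, so Theorem 3.3 applies in $\mathcal V$. With the stated probability, some convex combination of the sampled gradients has zero projection. It belongs to $\partial_\epsilon f(x_*)$, and its norm equals its distance to $\mathcal V$. □

## 4 Application to Point Selection

We now specialize Theorem 3.3 to translates of one law. This corresponds to sampling gradients of $f(x)=\frac12\|x\|^2$ with an arbitrary sampling distribution.

**Theorem 4.1** *Let $X_1,X_2,\dots$ be independent copies of any random vector $X\in\mathbb R^n$. There is a point $z\in\mathbb R^n$ such that*

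$$
\mathbb P\big(z\in\operatorname{conv}\{X_1,\dots,X_{n+1}\}\big)\ge4^{-(n+1)}\kappa_n
$$

*and, for every $N\ge1$,*

$$
\mathbb P\big(z\in\operatorname{conv}\{X_1,\dots,X_N\}\big)\ge1-2n\,e^{-N/(33n)}.
$$

*Proof* Choose $R>0$ with $\mathbb P(\|X\|\ge R)<1/(2n)$. Let $\Omega$ be the open ball of radius $R$ about the origin, let $\nu_z$ be the law of $z-X$, and let $w(z)=z$. If $\|z\|=R$ and $(z-X)^Tz\le0$, then $\|X\|\ge R$. Thus (3.2) holds, and Theorem 3.3 applies. □

With the upper bound in (1.1), the constant of the first selection lemma satisfies

$$
4^{-(n+1)}\,\frac{(n+1)!}{(n+1)^{n+1}}\ \le\ c_n\ \le\ \frac{(n+1)!}{(n+1)^{n+1}},
$$

so $c_n=e^{-\Theta(n)}$.

The usual finite form follows by taking $X$ uniform on a set of $M\ge n+1$ points. Among $n+1$ draws, a repetition has probability at most $\binom{n+1}2/M$. Hence some point lies in at least

$$
\Big(4^{-(n+1)}\kappa_n-\frac{n(n+1)}{2M}\Big)\binom M{n+1}
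$$

of the closed simplices spanned by the set. Gromov's bound remains stronger in low dimensions. It also covers arbitrary continuous images of simplices, which Theorem 4.1 does not.

## 5 Conclusion

We have shown that, near a local minimizer that is an isolated stationary point, the gradient sampling test has a center at which $O(n\log n)$ samples suffice and $n+1$ samples succeed with probability $e^{-O(n)}$. Under the radial condition (3.1), a rank-one change in the shape of the sampling ball has the same effect at the minimizer itself. Neither order can be improved. The exponential cost that the test can incur in a ball about the minimizer is thus caused by the placement of the ball, and a large output of the test is not by itself evidence that a solver has failed.

The regions come from a degree argument, and we have not optimized the constants. We do not know whether a good center or ellipsoid can be found with polynomially many gradient evaluations, even for convex functions, or whether a quasi-Newton matrix supplies a good ellipsoid. We also leave open whether the factor $4^{-(n+1)}$ can be removed from Theorem 4.1.
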